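# Time Averages without Resets for Stochastic Non-smooth Optimization with $\Theta(\log^* T/T)$ Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staggered time average algorithm of Supittayapornpong and Neely attains $O(1/T)$ convergence on locally polyhedral functions by repeatedly discarding its running average. This paper asks what is lost when the average is never reset and the step sizes are chosen in advance as well as possible. The loss is an iterated logarithm. On bounded sets, the optimal rate is $\Theta(\log^*T/T)$, and the optimal regret is determined up to an additive constant. On unbounded sets, the loss is exponential in $\log^*T$, with a base set by the condition number. For general convex functions, an integral test on the growth near the minimum decides whether the rate $\log^*T/T$ is attainable. Finally, extrapolation with predetermined coefficients removes the loss on bounded sets when the minimizer is unique.

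## I. Introduction

Time averaging is the usual way to extract a solution from noisy subgradient iterates. Fast averaging schemes discard or downweight the early iterates. This is not possible when each iterate is a decision whose cost has already been paid, as in online resource allocation.

The problem studied here is
$$\min_{w\in\mathcal W}F(w),\tag{1}$$
where $\mathcal W\subseteq\mathbb R^N$ is closed and convex, and $F$ is convex with minimum $F^*$. At round $t$, an oracle returns an unbiased stochastic subgradient $\hat g_t$ at $w_t$, of norm at most $G$. The update is
$$w_{t+1}=\Pi_{\mathcal W}[w_t-\alpha_t\hat g_t].\tag{2}$$
A *schedule* is any deterministic sequence $\alpha_t\ge0$. The error of the plain time average and the regret are
$$E_T=\mathbb E\,F\Big(\frac1T\sum_{t<T}w_t\Big)-F^*,\qquad R_T=\sum_{t<T}\mathbb E[F(w_t)-F^*].$$
Convexity gives $TE_T\le R_T$.

Supittayapornpong and Neely [1] study *locally polyhedral* (or sharp) functions, for which $F-F^*$ is at least $L$ times the distance to the optimal set. They obtain $O(1/T)$ convergence from a constant step size tuned to the target accuracy, resetting the average at rounds $2^k-1$. Can a good schedule make these resets unnecessary?

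Earlier work gives logarithmic bounds. If all points of $\mathcal W$ are within distance $D$ of the optimal set, the argument of [2] with $\alpha_t=D/(L(t+1))$ gives $R_T=O((DG^2/L)\log T)$. Summing the $O(1/t)$ bounds of [3] also gives $O(\log T)$. The geometric step decay methods of [4], [5] have much more accurate final outputs. However, when tuned to failure probability $1/T$, they spend order $\log T$ rounds in their first stage alone. Sharpness is also used in [6] to obtain logarithmic regret for online linear programming.

For strongly convex functions, the logarithm is unavoidable in the regret [7], and in the plain average under the usual step sizes [8]. Bounded regret is known for linear objectives on polytopes, using algorithms other than (2) [9], [10].

This paper shows that the logarithm can be replaced by the iterated logarithm $\log^*T$, and that no schedule does better. For $L<G$, the smallest worst-case regret over all schedules is
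$$\frac{DG^2}{2L}\log^*T+O(1).$$
The smallest worst-case value of $TE_T$ is asymptotically between one third of this quantity and the whole of it. If only the initial distance is bounded, the optimal order for a schedule that does not know $T$ is $(1+G/L)^{\log^*T}$. To our knowledge, these are the first sub-logarithmic upper bounds and the first divergent lower bounds for (2) on this class.

Two facts explain the rate. Call a sum of step sizes a *mass*. Near the optimum, each unit of mass costs $G^2/2$ in regret. On the other hand, with probability $e^{-O(t)}$ the iterate is still at distance $D$ at round $t$. A further mass $D/L$ must therefore be spent before round $e^{O(t)}$, and this requirement recurs $\log^*T$ times.

Section II collects the tools. Sections III and IV treat locally polyhedral and general convex functions. Section V introduces extrapolation, and Section VI concludes.

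## II. Preliminaries

Let $\mathcal H_t$ be the history before the oracle call of round $t$. Two assumptions hold throughout.

**Assumption 1.** $F$ is continuous and convex on $\mathcal W$, and its set of minimizers $\mathcal W^*$ is nonempty.

**Assumption 2.** $\|\hat g_t\|\le G$, and $\mathbb E[\hat g_t\mid\mathcal H_t]$ is a subgradient of $F$ at $w_t$.

Write $K(w)=\operatorname{dist}(w,\mathcal W^*)$ and $K_t=K(w_t)$. Theorems are stated in the original units. Lemmas, algorithms and proofs use units in which $G$ and the distance bound $D$ equal $1$. To convert back, multiply step sizes by $D/G$, and multiply $R_T$ and $E_T$ by $GD$. The letter $C$ denotes absolute constants.

### A. The Iterated Logarithm

The *tower numbers* are $q_0=1$ and $q_{l+1}=2^{q_l}$. Define $\log^*x=\min\{l\ge0:q_l\ge x\}$.

The lower bounds divide time as follows. For an integer $B\ge2$, set $t_0=0$ and $t_{i+1}=t_i+B^{t_i+1}$. *Level* $i$ consists of the rounds in $[t_i,t_{i+1})$. Let $I(T)=\max\{i:t_i\le T\}$.

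**Lemma 1.** *For $i\ge1$, $t_i\ge q_i$. Moreover, $\log^*T-O(1)\le I(T)\le\log^*T$, where the constant depends only on $B$.*

*Proof.* Since $t_1\ge2$ and $t_{i+1}\ge2^{t_i}$, the first claim and the upper bound hold. Choose $a\ge1$ with $2^a\ge2aB$, and put $x_i=a(t_i+1)$. Then $x_{i+1}\le2aB^{t_i+1}\le2^{x_i}$. Since $T\le x_{I(T)+1}$, it follows that $\log^*T\le I(T)+1+\log^*a$. ∎

### B. Basic Results

As in [1], each iterate is compared with its nearest minimizer $w_t^*$. Let $X_t=-\langle\hat g_t,w_t-w_t^*\rangle/K_t$, with $X_t=0$ if $K_t=0$. Then $|X_t|\le1$.

**Lemma 2** (cf. [1, Lemma 1]). *For every $t$,*
$$K_{t+1}^2\le K_t^2+2\alpha_tK_tX_t+\alpha_t^2,\qquad K_t\,\mathbb E[X_t\mid\mathcal H_t]\le F^*-F(w_t).\tag{3}$$
*Hence $K_{t+1}\le K_t+\alpha_t$. Also, $n$ rounds with constant step size $\alpha>0$, starting at round $u$, contribute at most*
$$\frac{n\alpha}{2}+\frac{\mathbb E K_u^2}{2\alpha}\tag{4}$$
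*to the regret.*

*Proof.* Projection is non-expansive, so $K_{t+1}\le\|w_t-\alpha_t\hat g_t-w_t^*\|$. Squaring gives the first inequality. The second is the subgradient inequality. Taking expectations and telescoping gives (4). ∎

### C. Concentration Bound

The next lemma is an exponential drift bound in the manner of Hajek [11], also used in [1], [3]. This version retains almost the full drift, which is needed for the exact constant.

**Lemma 3.** *Let $0<\lambda\le1$, $0<\epsilon\le1/4$ and $b>0$. Suppose $F(w)-F^*\ge\lambda K(w)$ whenever $K(w)\ge b$. Suppose the rounds in $[u,v)$ have mass $A$ and step sizes at most $\bar\alpha$, where $0<\bar\alpha\le\epsilon^2\lambda b$. Then*
$$\mathbb P\big\{K_v>\max[b,\,K_u-(1-2\epsilon)\lambda A]+b\ \big|\ \mathcal H_u\big\}\le9e^{-\epsilon\lambda b/\bar\alpha}.$$

*Proof.* Put $\sigma=\bar\alpha/(\epsilon\lambda)\le\epsilon b$, $Q_t=(K_t^2+\sigma^2)^{1/2}$ and $V_t=e^{Q_t/\sigma}$. For a given round, let $h=\alpha_t/\sigma\le\epsilon\lambda$ and $\rho_t=e^{-(1-2\epsilon)\lambda h}$. By (3) and concavity of the square root,
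$$Q_{t+1}/\sigma\le Q_t/\sigma+hX_tK_t/Q_t+h^2/2.$$
Hoeffding's lemma gives
$$\mathbb E[V_{t+1}\mid\mathcal H_t]\le V_t\exp\big(h(K_t/Q_t)\,\mathbb E[X_t\mid\mathcal H_t]+h^2\big).$$

i) If $K_t\ge b$, then $K_t/Q_t\ge1-\epsilon$ and $\mathbb E[X_t\mid\mathcal H_t]\le-\lambda$. The right side is at most $\rho_tV_t$.

ii) If $K_t<b$, then $V_t\le M:=e^{1+b/\sigma}$, and the right side is at most $e^{h^2}V_t$. Since $h\le1/4$ and $\rho_t\le e^{-2h^2}$, we have $e^{h^2}-1\le1-e^{-2h^2}\le1-\rho_t$.

In both cases, $\mathbb E[V_{t+1}\mid\mathcal H_t]\le\rho_tV_t+2(1-\rho_t)M$. Iterating,
$$\mathbb E[V_v\mid\mathcal H_u]\le e^{1+(K_u-(1-2\epsilon)\lambda A)/\sigma}+2M.$$
Markov's inequality bounds the stated probability by $3e\cdot e^{-b/\sigma}$. ∎

### D. A Walk on a Cone

The bounded hard instances share one geometry. For $0\le c<1$, let $s=\sqrt{1-c^2}$ and
$$\mathcal W_c=\{w\in\mathbb R^3:\ w^{(3)}\ge c\|w\|,\ \|w\|\le1\}.$$
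Its *surface* is the part where $w^{(3)}=c\|w\|$. The third coordinate shows that any points of $\mathcal W_c$ satisfy
$$\Big\|\sum_t w_t\Big\|\ge c\sum_t\|w_t\|.\tag{5}$$

At $w\ne0$, let $e=w/\|w\|$. At $w=0$, let $e$ be a fixed unit vector of the surface. Let $e'$ be a unit vector orthogonal to $e$ with third coordinate zero. For $0<m<1$, an *$m$-output* is the unit vector $me\pm\sqrt{1-m^2}\,e'$ with a fair random sign. Its mean is $me$.

**Lemma 4.** *Suppose $\gamma:=m^2c^2/s^2<1$. From a surface point of norm $K$, a step of size $\alpha$ with an $m$-output leads to a surface point of norm $\min[1,\max(\psi,0)]$, where*
$$\psi=\psi_m(K,\alpha)=c^2(K-\alpha m)+s\sqrt{s^2(K-\alpha m)^2+\alpha^2(1-m^2)}.$$
*Moreover,*
$$\psi\ge K-\alpha m,\qquad \psi\ge K+\frac{m[(1-\gamma)\alpha-2mK]}{1+\gamma},\qquad \psi\ge(1-m^2)K.\tag{6}$$
*The last inequality is strict when $K>0$.*

*Proof.* Write $x=K-\alpha m$ and $\nu=\sqrt{1-m^2}$. Before projection, the point has height $cx$ and horizontal radius $\sqrt{s^2x^2+\alpha^2\nu^2}$. It is not in the interior of the cone. Its projection on the cone therefore lies on a boundary ray and has norm $\max(\psi,0)$. Since the ball is centered at the apex, the projection on $\mathcal W_c$ is obtained by truncating this norm at $1$.

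The square root is at least $sx$, strictly so if $\alpha>0$. This gives the first inequality.

For the second, apply Cauchy–Schwarz to $(sx,\alpha\nu)$ and the unit vector $(1-z^2,2z)/(1+z^2)$, where $z=m/(s\nu)$. Since $1+z^2=(1+\gamma)/\nu^2$,
$$\psi\ge x+\frac{2\alpha m\nu^2-2m^2x}{1+\gamma}=K-\alpha m+\frac{2m(\alpha-mK)}{1+\gamma}.$$

The third inequality and its strictness follow from the first when $\alpha\le mK$, and from the second when $\alpha>mK$. ∎

## III. Locally Polyhedral Structure

This section uses the structure of [1], first with a distance bound and then without one.

**Assumption 3.** There is an $L\in(0,G]$ with $F(w)-F^*\ge LK(w)$ for all $w\in\mathcal W$.

**Assumption 4.** $K(w)\le D$ for all $w\in\mathcal W$.

Write $\mu=L/G$.

### A. The Tower Schedule

Let $\Gamma=\{0,1,2,4,16,65536,\dots\}$ consist of $0$ and the tower numbers. The schedule runs in frames. Let $K_{[k]}$ be the distance at the start of frame $k$, and let $Z_k\ge1$ be a deterministic upper bound on it. Under Assumption 4, take $Z_k=1$.

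> **Algorithm 1 (tower schedule).** For $k=0,1,2,\dots$:
> - Set $z_k=Z_k$ if $k\in\Gamma$, and $z_k=16\cdot8^{-k}$ otherwise.
> - Run (2) with step size $\alpha_{[k]}=\mu\,32^{-k}/16$ for $n_k=\big\lceil(1+2^{-k})z_k/(\mu\alpha_{[k]})\big\rceil$ rounds.

The step sizes are non-increasing and do not depend on $T$. Frames in $\Gamma$ have enough mass to recover from any earlier failure. The mass of frame $k$ satisfies
$$a_k:=n_k\alpha_{[k]}\le(1+2^{-k})z_k/\mu+\alpha_{[k]}.\tag{7}$$

**Lemma 5.** *Suppose Assumption 3 holds, and Algorithm 1 is started at a frame $k_*\in\Gamma$. For every $k>k_*$,*
$$\mathbb EK_{[k]}^2\le256\cdot64^{-k}+10e^{-4k}Z_k^2.$$

*Proof.* Apply Lemma 3 to frame $i$ with $\lambda=\mu$, $\epsilon=2^{-i}/4$ and $b=8^{-i}$. Then $\alpha_{[i]}=\epsilon^2\lambda b$, and
$$(1-2\epsilon)\mu a_i\ge(1-2^{-i-1})(1+2^{-i})z_i\ge z_i.$$
Thus, given $K_{[i]}\le z_i$, the bound $K_{[i+1]}\le16\cdot8^{-(i+1)}$ fails with probability at most $9e^{-4\cdot2^i}$.

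Let $j$ be the largest element of $\Gamma$ below $k$. Then $K_{[j]}\le z_j$ surely, and $k\le2^j$. A union bound over frames $j,\dots,k-1$ gives
$$\mathbb P\{K_{[k]}>16\cdot8^{-k}\}\le9\sum_{i\ge j}e^{-4\cdot2^i}\le10e^{-4k}.\qquad∎$$

### B. Convergence Rate

**Theorem 1.** *Suppose Assumptions 3 and 4 hold. In every dimension and for every $T\ge1$, Algorithm 1 satisfies*
$$TE_T\le R_T\le\frac{DG^2}{2L}\Big[\log^*\Big(\frac{TL^2}{G^2}\Big)+C\Big].$$

*Proof.* Let $\bar k$ be the frame containing round $T-1$. Since $n_k\ge(k+1)/\mu^2$, we have $\bar k\le\mu^2T$. By (4),
$$R_T\le\frac12\sum_{k\le\bar k}a_k+\frac8\mu\sum_{k}32^k\,\mathbb EK_{[k]}^2.\tag{8}$$
The last sum is at most $C$ by Lemma 5, because $32<e^4$. By (7), the first sum is at most $(|\Gamma\cap[0,\bar k]|+C)/\mu$. Finally, $|\Gamma\cap[0,\bar k]|\le\log^*\bar k+2$. ∎

### C. Lower Bound

**Theorem 2.** *Let $L<G$. There is an instance in $\mathbb R^3$, satisfying Assumptions 1–4 with a unique minimizer, on which every schedule has*
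$$R_T\ge\frac{DG^2}{2L}\log^*T-O(1).$$
*There is another such instance on which every schedule has*
$$TE_T\ge\max\Big[\frac13,\Big(1-\frac LG\Big)^2\Big]\frac{DG^2}{2L}\log^*T-O(1).$$
*The instances and the $O(1)$ terms depend only on $D,G,L$. In particular, the bounds cover schedules tuned to $T$.*

*Proof.* Take $F(w)=\mu\|w\|$ on $\mathcal W_c$, where $\gamma=\mu^2c^2/s^2<1$. Start at a surface point of norm $1$.

*The oracle.* By Lemma 4, $\psi_\mu(1,\alpha)>1-\mu^2$ for all $\alpha\ge0$. The second inequality of (6) gives $\psi_m(1,\alpha)\ge1$ for all large $\alpha$, uniformly for $m$ near $\mu$. By continuity and compactness, some $m\in(\mu,1)$ with $mc<s$ has $\psi_m(1,\alpha)\ge1-\mu^2$ for all $\alpha\ge0$.

At points of norm less than $1$, the oracle returns a $\mu$-output. At points of norm $1$, it returns $0$ with probability $\pi=1-\mu/m$, and an $m$-output otherwise. Its mean is always the subgradient $\mu e$.

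*Two drift bounds.* Let $\beta_t=\min[\alpha_t,\mu]$ and $\Delta_t=\mathbb E[K_{t+1}-K_t\mid\mathcal H_t]$. We claim that
$$\Delta_t\ge-\mu\beta_t,\tag{9}$$
$$\Delta_t\ge\frac{\mu[(1-\gamma)\beta_t-2\mu K_t]}{1+\gamma}.\tag{10}$$

i) If $K_t<1$, both follow from (6). Truncation at $1$ does not affect (10). Indeed, $K_t$ plus the right side of (10) is affine in $K_t$, and is at most $1$ at both $K_t=0$ and $K_t=1$.

ii) If $K_t=1$, the expected decrease is at most $(\mu/m)\min[\alpha_tm,\mu^2]\le\mu\beta_t$. This proves (9), which implies (10) because $\beta_t\le\mu$.

*The cost of a level.* Take $B\ge\max[2/\pi,1/\mu^2]$. Let $r_i$ be the regret in level $i$, let $A_i$ be the sum of $\beta_t$ over that level, and let $d_i=\mathbb E[K_{t_{i+1}}-K_{t_i}]\in[-1,1]$. We claim that
$$2\mu r_i\ge(1-\gamma)(1-2^{-i})-(1+\gamma)d_i.\tag{11}$$
If $\mu A_i\ge1-2^{-i}$, this follows by summing (10).

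Otherwise, consider the event that the first $t_i$ outputs are all zero, which has probability $\pi^{t_i}$. Given this event, (9) keeps the mean of $K_t$ above $2^{-i}$ throughout the level. Since $t_i\ge i$,
$$r_i\ge\mu B^{t_i+1}\pi^{t_i}2^{-i}\ge\mu B\ge1/\mu.$$
This implies (11), whose right side is at most $2$.

*Summation.* The $d_i$ have non-positive partial sums because $K_0=1$. Hence $2\mu R_T\ge(1-\gamma)(I(T)-2)$. Lemma 1 and the choice $c=0$ prove the first statement.

By (5), $TE_T\ge cR_T$. The factor $c(1-\gamma)$ is at least $1/3$ for $c=1/2$, and at least $(1-\mu)^2$ for $c=1-\mu$. ∎

### D. Unbounded Sets

Staggering was introduced in [1] with unbounded sets in mind. On such a set, all the mass spent so far may have pushed the iterate the wrong way. Each recovery must then undo the previous ones, so their costs multiply.

**Theorem 3.** *Let $L<G$ and $\kappa=1+G/L$. Suppose Assumption 3 holds, and replace Assumption 4 by $K_0\le D$.*

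*i) One schedule achieves $R_T=O(\kappa^{\log^*T})$ for all $T$. A schedule tuned to $T$ achieves $R_T=O(\kappa^{\log^*T-\log^*\log^*T})$.*

*ii) There is a one-dimensional instance with $TE_T=R_T$ on which every schedule satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\kappa^{\log^*T}}>0,\qquad R_T=\Omega\big(\kappa^{\log^*T-\log^*\log^*T}\big).$$

*The constants in $O$ and $\Omega$ depend only on $D,G,L$.*

*Proof.* i) Start Algorithm 1 at a frame $k_*\in\Gamma$, with $Z_{k_*}=1$ and $Z_{k+1}=Z_k+a_k$. These are valid distance bounds by Lemma 2.

For $k\in\Gamma$, (7) gives $Z_{k+1}\le\kappa(1+2^{-k})Z_k$. For other $k$, we have $Z_{k+1}\le(1+a_k)Z_k$, and these $a_k$ sum to at most $C/\mu$. Hence $Z_{k+1}=O(\kappa^{|\Gamma\cap[k_*,k]|})$.

This growth is subexponential in $k$. By Lemma 5, the terms with $k>k_*$ in the last sum of (8) therefore total $O(1)$. For $k_*\le T$ we have $\bar k\le T$, and so
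$$R_T=O\big(\kappa^{\log^*T-\log^*k_*}+32^{k_*}\big).$$
The choice $k_*=0$ gives the first bound. For the second, let $T\ge2$, and take the largest $k_*\in\Gamma$ with $32^{k_*}\le\log^*T$. Then $\log^*T<32^{2^{k_*}}$, so $\log^*k_*\ge\log^*\log^*T-O(1)$.

ii) Take $F(w)=\mu w$ on $[0,\infty)$, with $w_0=1$. The oracle returns $-1$ with probability $\pi=(1-\mu)/2$, and $+1$ otherwise. Choose $B\ge\max[\kappa/\pi,2/\mu]$. Put $M_i=\sum_{t<t_i}\alpha_t$ and $I=I(T-1)$. Since $\mathbb Ew_{t+1}\ge\pi\alpha_t$,
$$R_T\ge\mu\pi M_I.\tag{12}$$

Call level $i$ *deficient* if $M_{i+1}<\kappa M_i+1/(2\mu)$. With probability $\pi^{t_i}$, the first $t_i$ outputs are all $-1$, and then $w_{t_i}=1+M_i$. Given this event, the mean of $w_t$ throughout a deficient level is at least $1+M_i-\mu(M_{i+1}-M_i)>1/2$. The regret of a deficient level is therefore at least
$$(\mu/2)B^{t_i+1}\pi^{t_i}\ge\kappa^{t_i}.$$

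If infinitely many levels are deficient, their endpoints $T=t_{i+1}$ prove the limsup claim. If only finitely many are, then $\liminf_i M_i/\kappa^i>0$, and (12) proves it.

For the uniform bound, let $T$ be large. If a level $i<I$ with $t_i\ge I$ is deficient, then $R_T\ge\kappa^I$. Otherwise, Lemma 1 shows that no level with $\log^*I\le i<I$ is deficient. Then $M_I\ge\kappa^{I-\log^*I-1}/(2\mu)$. Inequality (12) and Lemma 1 finish the proof. ∎

## IV. General Convex Function

Assumption 4 is restored in this section, and Assumption 3 is weakened.

**Assumption 5.** There is a non-decreasing $\eta:(0,D]\to(0,G]$ with $F(w)-F^*\ge\eta(K(w))K(w)$ whenever $K(w)>0$.

Every continuous convex function on a compact set satisfies this, with the growth function $\eta$ of [1, Section IV]. The role of $D/L$ is now played by
$$\tau=\int_0^D\frac{dS}{\eta(S)}.$$

### A. A Nested Schedule

Suppose $\tau<\infty$. For $j\ge0$, define
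$$S_j=2^{-j},\qquad\lambda_j=\eta(S_j/4),\qquad\tau_j=S_j/\lambda_j.$$
Integrating over the intervals $[S_j/8,S_j/4]$ gives $\sum_j\tau_j\le8\tau$. Let $k_j$ be the least integer with $2^{-k_j}\le\lambda_jS_j/64$. The $k_j$ increase strictly, and $S_j^22^{k_j}\le128\tau_j$.

Each distance scale needs its own recoveries, and recovery at one scale must be followed by recovery at the finer scales. The arrangement below resembles the tower-sized blocks used for range queries [12]. Let $q(k)$ be the largest tower number dividing $k$.

> **Algorithm 2 (nested schedule).** Frame $k=1,2,\dots$ has step size $2^{-k}$. For each $j$ with $k-2q(k)<k_j\le k$, in increasing order, it performs *task $j$*, which consists of $\lceil2\tau_j2^k\rceil$ rounds of (2).

A frame may be empty. Each performance of task $j$ has mass between $2\tau_j$ and $3\tau_j$.

**Lemma 6.** *Fix $k$. For each $j$ with $k_j\le k$, let $\ell_j$ be the last frame up to $k$ that contains task $j$. Then:*

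*i) $\ell_j$ is non-decreasing in $j$;*

*ii) $k-k_j<2\cdot2^{\ell_j-k_j}$;*

*iii) task $j$ occurs at most $2(\log^*k+1)$ times in frames $1,\dots,k$.*

*Proof.* Frame $k_j$ contains task $j$, so $\ell_j$ exists.

i) If $\ell_j\ge k_{j+1}$, then frame $\ell_j$ also contains task $j+1$. Otherwise, $\ell_j<k_{j+1}\le\ell_{j+1}$.

ii) Let $q$ be the least tower number exceeding $\ell_j-k_j$, so that $q\le2^{\ell_j-k_j}$. The interval $[k_j+q,k_j+2q)$ contains a multiple of $q$. That frame contains task $j$ and comes after $\ell_j$, so it comes after $k$.

iii) A frame containing task $j$ is a multiple of some tower number $q\le k$ and lies in $[k_j,k_j+2q)$. There are at most two such frames for each $q$. ∎

### B. Convergence Rate

**Theorem 4.** *Suppose Assumptions 4 and 5 hold, with $\tau<\infty$. For every $T\ge1$, Algorithm 2 satisfies*
$$TE_T\le R_T\le G^2\tau\,(24\log^*T+C).$$

*Proof.* Fix $k\ge k_0$, and let $J$ be the largest index with $k_J\le k$. For $j\le J$, let $u_j$ be the start of task $j$ in frame $\ell_j$. Let $u_{J+1}$ be the end of frame $k$. By Lemma 6(i), the interval $[u_j,u_{j+1})$ contains that whole task. Its step sizes are at most $2^{-\ell_j}$.

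Apply Lemma 3 to this interval with $\epsilon=1/4$, $\lambda=\lambda_j$ and $b=S_j/4$. Given $K_{u_j}\le S_j$, the bound $K_{u_{j+1}}\le S_{j+1}$ fails with probability at most
$$9\exp(-4\cdot2^{\ell_j-k_j})\le9e^{-2(k-k_j)},$$
where Lemma 6(ii) was used. The same holds with $u_{J+1}$ in place of $u_{j+1}$.

For a given $j\le J$, chain these bounds through the times $u_0,\dots,u_j,u_{J+1}$. Since $K_{u_0}\le S_0$ surely,
$$\mathbb P\{K_{[k+1]}>S_{j+1}\}\le9\sum_{i\le j}e^{-2(k-k_i)}\le11e^{-2(k-k_j)}\qquad(k\ge k_j).$$
Every $K\in[0,1]$ satisfies $K^2\le\sum_jS_j^2\mathbf 1\{K>S_{j+1}\}$. The second terms of (4), summed over all frames, are therefore bounded by
$$\sum_{k\ge0}2^k\,\mathbb EK_{[k+1]}^2\le\sum_jS_j^22^{k_j}\Big(1+\frac{11}{1-2e^{-2}}\Big)\le C\tau.$$

It remains to bound the mass. Let $\bar k$ be the frame containing round $T-1$. If $\bar k=k_0$, only one task has started, and its mass is at most $24\tau$.

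If $\bar k>k_0$, apply Lemma 6(ii) with $j=0$ and $k=\bar k-1$. Since $\tau_0\ge1$, the task in frame $\ell_0$ has at least $2^{\ell_0+1}$ rounds. Thus $T\ge2^{k_0}(\bar k-k_0)\ge\bar k$. By Lemma 6(iii), the total mass is at most $48\tau(\log^*T+1)$. Inequality (4) completes the proof. ∎

### C. Lower Bound

**Theorem 5.** *Let $\eta(D)\le G/8$ and $0<\tau'<\tau\le\infty$. There is an instance in $\mathbb R^3$, satisfying Assumptions 1, 2, 4 and 5, on which every schedule has*
$$TE_T\ge\frac{G^2\tau'}{140}\log^*T-O(1).$$
*The $O(1)$ term does not depend on the schedule.*

*Proof.* Choose $\delta\in(0,1/4)$ with $\int_{4\delta}^1dS/\eta(S)\ge\tau'$. For $x\ge0$, define
$$\lambda(x)=2\eta\big(\min[1,2\max(x,2\delta)]\big).$$
This function is non-decreasing and at most $1/4$. It equals a constant $\lambda_*$ on $[0,2\delta]$.

On $\mathcal W_{1/2}$, take the convex function $F(w)=\int_0^{\|w\|}\lambda(x)\,dx$. With $K=\|w\|$, it satisfies $F(w)\ge(K/2)\lambda(K/2)\ge K\eta(K)$. The oracle returns $0$ with probability $1/2$, and a $2\lambda(K)$-output otherwise. Start at a surface point of norm $1$.

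*The cost of mass.* Put $m=2\lambda_*$, $\gamma=m^2/3\le1/12$, $Y_t=\min[K_t,\delta]$ and $\beta_t=\min[\alpha_t,m\delta]$. After a nonzero output,
$$Y_{t+1}-Y_t\ge\frac{m[(1-\gamma)\beta_t-2mK_t]}{1+\gamma}.\tag{13}$$
For $K_t\le\delta$, this follows from (6). Truncation at $\delta$ is harmless, by checking $K_t=0$ and $K_t=\delta$ as for (10). For $K_t>\delta$, the right side is at most $-m^2K_t$. If $K_t\le2\delta$, the last inequality of (6) then gives (13). If $K_t>2\delta$, the same inequality gives $K_{t+1}\ge3K_t/4>\delta$, so $Y_{t+1}=Y_t$.

Define, with sums taken over level $i$,
$$r_i=\lambda_*\sum_t\mathbb EK_t,\qquad A_i=\sum_t\beta_t,\qquad d_i=\frac{1+\gamma}{2m}\,\mathbb E[Y_{t_{i+1}}-Y_{t_i}].$$
Averaging (13) with the zero output and summing gives
$$r_i\ge(1-\gamma)A_i/4-d_i.\tag{14}$$

*The mass needed to return.* Let $\Phi(x)=\int_0^xdy/\lambda(y+\delta)$ and $\theta=\Phi(1)$. Then
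$$\theta\ge\tau'/4,\qquad\theta\ge\delta/\lambda_*,\qquad\Phi(x)\le x/\lambda_*.$$
In particular, $|d_i|\le\theta/2$. A step with $\alpha_t\le m\delta$ decreases $K_t$ by at most $2\alpha_t\lambda(K_t)\le\delta$. Since $\lambda$ is monotone, it decreases $\Phi(K_t)$ by at most $2\alpha_t$.

Suppose $A_i<\theta/4$. At most $n=\theta/(4m\delta)$ rounds of level $i$ have $\alpha_t>m\delta$. With probability at least $2^{-t_i-n}$, the output is zero in these rounds and in all rounds before $t_i$. On this event, $\Phi(K_t)\ge\theta/2$ throughout the level. Therefore
$$r_i\ge B^{t_i+1}2^{-t_i-n}\lambda_*^2\theta/2\ge\theta,$$
provided $B\ge2^{n+1}/\lambda_*^2$.

*Summation.* Together with (14), this shows that every level has $r_i\ge(1-\gamma)\theta/16-d_i$. The partial sums of $d_i$ are non-positive, since $Y_0=\delta$. By (5) and $F(w)\ge\lambda_*\|w\|$,
$$TE_T\ge\frac12\sum_{i<I(T)}r_i\ge\frac{11}{384}\,\theta\,I(T)\ge\frac{\tau'}{140}\,I(T).$$
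Lemma 1 finishes the proof. ∎

Thus, when $\eta(D)\le G/8$, the rate $O(\log^*T/T)$ is attainable uniformly over the class if and only if $\int_0^DdS/\eta(S)$ converges. This includes growth $F-F^*\ge LK^p$ of every order $1\le p<2$, where $\tau=D^{2-p}/(L(2-p))$. The integral diverges at $p=2$, the order at which the logarithmic lower bounds of [7], [8] apply.

## V. Fast Convergence with Extrapolation

The lower bounds arise because (2) cannot move a distant iterate without disturbing a nearby one. The net displacement over a long block distinguishes the two cases: it is large far from the minimizer and small near it. Amplifying this displacement therefore provides recovery at little cost.

The outer update below has the form used in Lookahead [13], but its coefficients may be large. They decrease geometrically within a stage, as in Goffin's deterministic method [14]. Let $\vartheta=\sqrt{1-\mu^2/64}$.

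> **Algorithm 3.** Run the stages $k$ with $2^{-k}\le\mu/16$ in increasing order. In stage $k$, a *block* is $16^k$ rounds of (2) with step size $32^{-k}$. Its mass is $d=2^{-k}$.
> - For $r=1,\vartheta,\vartheta^2,\dots$, while $r\ge2d$: run one block, ending at $y$, and another, ending at $z$. Replace $z$ by $\Pi_{\mathcal W}\big[y+\frac{\mu r}{8d}(z-y)\big]$.
> - Run $\lceil8/\mu\rceil$ further blocks.

All times and coefficients are fixed in advance.

**Theorem 6.** *Suppose Assumptions 3 and 4 hold, and the minimizer $w^*$ is unique. Under Algorithm 3, $R_T$ is bounded by a constant depending only on $D,G,L$. Hence $E_T=O(1/T)$.*

*Proof.* In stage $k$, put $b=16^{-k}\le\mu d/4$. Call a block *good* if
$$K_{\rm end}\le\max[b,\,K_{\rm start}-\mu d/2]+b.$$
By Lemma 3 with $\epsilon=1/4$, a block fails to be good with probability at most $9e^{-\mu2^k/4}$. A good block has $K_{\rm end}\le\max[2b,\,K_{\rm start}-\mu d/4]$. A stage has $O(k)$ blocks, and is called good if they all are.

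*A good stage ends with $K\le2b$, wherever it starts.* We show by induction that $K\le r$ at the start of each pass through the loop. This holds for $r=1$. Given the bound, $K(y)\le r$. Also $\|z-y\|\le d$, so the vector added to $y$ has norm at most $\mu r/8$.

i) If $K(y)\le r/2$, the new distance is at most $5r/8\le\vartheta r$.

ii) If $K(y)>r/2\ge d$, then $K(z)\le K(y)-\mu d/4$. Hence
$$\langle z-y,\,y-w^*\rangle\le K(y)\,[K(z)-K(y)]\le-\mu dr/8.$$
The new squared distance is at most $r^2-\mu^2r^2/32+\mu^2r^2/64=\vartheta^2r^2$.

The loop thus ends with $K<2d$, and the remaining blocks reduce this to at most $2b$.

*If stages $k-1$ and $k$ are good, every block of stage $k$ starts with $K\le3\cdot8^{-k}$.* The first block starts with $K\le2\cdot16^{-(k-1)}\le3\cdot8^{-k}$. Since $3\cdot8^{-k}\le\mu d/2$, a good block starting within this distance ends within $2b$. After a replacement, the distance is at most $2b+4b/(8d)\le3\cdot8^{-k}$. Induction proves the claim.

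Consequently, after the first stage, each block of stage $k$ starts with
$$\mathbb EK^2\le9\cdot64^{-k}+O\big(ke^{-\mu2^k/8}\big).$$
By (4), such a block contributes $O(2^{-k})$ to the regret. The stage contributes $O(k2^{-k})$, which is summable. The first stage contributes a constant. ∎

The instances of Theorem 2 have unique minimizers. On those instances, Algorithm 3 has bounded regret while every schedule has unbounded regret.

## VI. Conclusion

No schedule lets the plain time average of (2) match the $O(1/T)$ rate of staggered averaging on locally polyhedral functions. The unavoidable factor is $\log^*T$ on bounded sets. On unbounded sets it is $(1+G/L)^{\log^*T}$ for schedules that do not know $T$. The bounded result extends to every growth function with $\int_0^DdS/\eta(S)<\infty$.

Since $\log^*T\le5$ for all $T\le2^{65536}$, the lower bounds are structural rather than numerical, and the additive constants have not been optimized. Two questions remain open: the exact leading constant of $E_T$ for fixed $L/G$, and whether predetermined extrapolation gives bounded regret when the minimizer is not unique.
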